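# Sharp Impossibility Results for Hypergraph Testing from the Co-authorship Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether a non-uniform hypergraph has communities when only its co-authorship graph is observed, that is, when every hyperedge has been replaced by a clique. We take the degree-matched hypotheses of Jin, Ke and Liang, with moderate degree heterogeneity and a positive fraction of two-node hyperedges, and determine the Region of Impossibility for the graph. It is governed by one explicit quantity, which is not monotone in the average degree $d$. The graph and the hypergraph have the same boundary up to $d=\sqrt n$. Past that point, more hyperedges can make testing harder: noiseless parity communities on four-node hyperedges are detectable from the graph below $d=n^{3/4}$ and undetectable above it. The difficulty is that the edges are dependent under both hypotheses, and we handle it with a signed-measure expansion. A signed-clique scan attains the lower bound for weak signals, and attains it up to a logarithmic factor for strong ones.

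## 1 Introduction

Hypergraph data are often stored as a graph, in which two authors are joined if they have written a paper together. Jin, Ke and Liang [13] motivate their study of global testing by noting that the hypergraph holds more information than this graph. They then find the detection boundary for the hypergraph. We ask *how far that boundary moves when only the graph is kept*.

We use their non-uniform Degree-Corrected Mixed-Membership model, with one degree profile for all orders. Fix $M,K\ge2$. Let $\theta_1,\dots,\theta_n>0$ have sum $n$, and write $\theta_e=\prod_{i\in e}\theta_i$. Let $d$ be a sparsity parameter and $q=d/n$. The memberships $\pi_1,\dots,\pi_n$ are iid from a distribution $F$ on the probability simplex of $\mathbb R^K$, with mean $h$.

A set $e=\{i_1,\dots,i_m\}$ with $2\le m\le M$ is a hyperedge, independently of the other sets, with probability

$$
H_0:\ Q_e=a_m\,q\,n^{2-m}\theta_e,\qquad H_1:\ Q_e^*=Q_e\,[\mathcal P^{(m)};\pi_{i_1},\dots,\pi_{i_m}]. \tag{1.1}
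$$

Here $a_m\ge0$, $\mathcal P^{(m)}$ is a symmetric nonnegative tensor, and the bracket is the associated multilinear form. We absorb the tensor scaling of [13] into $\mathcal P^{(m)}$, so degree matching reads

$$
[\mathcal P^{(m)};\cdot,h,\dots,h]=\mathbf 1_K. \tag{1.2}
$$

All parameters other than $M$ and $K$ may depend on $n$.

**Definition 1.1.** *The co-authorship graph $G$ joins two nodes if some hyperedge contains both.*

**Example 1** *(Parity communities).* Give the nodes independent uniform signs $\sigma_i$. For one order $m\ge3$, let $Q_e^*=Q_e(1+\mu\prod_{i\in e}\sigma_i)$ with $0<\mu\le1$. For the other orders, let $Q_e^*=Q_e$.

Earlier testing results [13, 16, 20] and the recent Kesten–Stigum result for non-uniform models [9] observe the hypergraph itself. Gaudio and Joshi [10] recover communities from pair counts at logarithmic degree.

The closest work concerns reconstruction from the graph. Bresler, Guo and Polyanskiy [5] show that a sufficiently sparse uniform hypergraph can be recovered from $G$, so that nothing is lost. With Yao [6], they show that partial recovery of a homogeneous $m$-uniform hypergraph ends at degree $n^{(m-1)/(m+1)}$. See [15] for non-uniform hypergraphs and [1] for a planted clique. These results do not say whether communities remain detectable after the hyperedges are lost.

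Total variation bounds for unions of random cliques [4, 11] compare them with an Erdős–Rényi graph. In our problem the null also contains cliques, and can be far from every graph with independent edges. Such planted-versus-planted problems have been studied for low-degree polynomial tests [17, 19], whereas we need a bound for all tests.

**Our contributions.** Let $\delta_j$ be the strength of the community signal carried by $j$ nodes at a time (see Section 2). The boundary of [13] and the boundary for the graph are governed, respectively, by

$$
\ell^H=\max_{2\le j\le M}d\,\delta_j^2,\qquad 
\ell^G=\max_{2\le j\le M}\frac{d\,\delta_j^2}{\max\{1,\kappa_j\}},\qquad\text{where }\ \kappa_j=n^{j-2}q^{\binom j2-1}. \tag{1.3}
$$

The factor $\kappa_j$ compares the number of $j$-cliques formed by chance with the number that lie inside hyperedges.

We prove that no test based on $G$ has power if $\ell^G\to0$, and we give a test showing that this is tight. One consequence is a dichotomy for a fixed signal in one order $m$. A signal visible in pairs or triples is detectable at $d=n^\alpha$ for every $0<\alpha<1$. Any other signal disappears at an exponent $\alpha<1$ that depends only on $m$.

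## 2 Sharp lower bounds for two- and three-author papers

Let $\mathcal M^{(m)}$ be $\mathcal P^{(m)}$ minus the all-ones tensor, with $\mathcal M^{(m)}=0$ if $a_m=0$. For a tensor, $\|\cdot\|$ is the largest absolute entry. Define the order-$j$ tensor

$$
\mathcal B_j=\sum_{m=j}^M\frac{a_m}{(m-j)!}\,[\mathcal M^{(m)};\underbrace{\cdot,\dots,\cdot}_{j},h,\dots,h],\qquad \delta_j=\|\mathcal B_j\|,\qquad\delta=\max_j\delta_j. \tag{2.1}
$$

It describes how the memberships of $j$ nodes change the expected number of papers that they share.

The system (2.1) is triangular, so under the conditions below $\delta\asymp\max_m\|\mathcal M^{(m)}\|$. By (1.2), $\|\mathcal M^{(m)}\|$ is comparable to the second singular value of the matricized $\mathcal P^{(m)}$. Thus $\ell^H$ has the order of the quantity $\max_m\ell_m$ in [13].

Let $\gamma=\max_m\|[\mathcal M^{(m)};\cdot,\cdot,h,\dots,h]\|$. Throughout, $C$ denotes constants independent of $n$, and we assume

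$$
\begin{gathered}
1\le d=o(n),\qquad C^{-1}\le\theta_i\le C,\qquad \|\mathcal P^{(m)}\|\le C,\qquad \lambda_{\min}(\mathbb E\pi_i\pi_i')\ge C^{-1},\\
a_m\in\{0\}\cup[C^{-1},C],\qquad a_2>0,\qquad \gamma\le C\delta_2 .
\end{gathered}\tag{2.2}
$$

The condition $a_2>0$ says that a positive fraction of the papers have two authors. The last condition prevents the pairwise signals of different orders from cancelling. It holds if only one order carries a signal, or if all the matrices in the definition of $\gamma$ are positive semidefinite.

We first state the result for $M=3$.

**Theorem 2.1** (Orders two and three). *Let $M=3$ and suppose (2.2) holds. Then*

$$
\ell^G\asymp d\,\delta_2^2+\delta_3^2\min\{d,\ n/d\}.
$$

*If $\ell^G\to0$, every test based on $G$ has error probabilities summing to at least $1-o(1)$. If $d\ge(\log n)^{54}$ and $\ell^G/(1+\delta\log n)\to\infty$, some test based on $G$ has both error probabilities tending to $0$.*

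In Example 1 with $m=3$, the hypergraph has its boundary at $\mu^2\asymp1/d$. The graph has its boundary at $\mu^2\asymp\max\{1/d,\,d/n\}$. The graph is therefore most informative at $d=\sqrt n$, and a signal $\mu\ll n^{-1/4}$ is undetectable at every density covered by (2.2).

## 3 Sharp lower bounds for general non-uniform hypergraphs

The following is our main result. All proofs are in the supplement.

**Theorem 3.1** (Impossibility for the co-authorship graph). *Fix $M$ and $K$, and suppose (2.2) holds. If $\ell^G\to0$, the total variation distance between the laws of $G$ under $H_0$ and $H_1$ tends to $0$.*

**Remark** *(How the null cliques are removed).* We join the hypotheses by a path of hyperedge intensities. Derivatives along the path act on the law of $G$ by convolution with a signed measure. Convolution with a probability measure contracts total variation, so the null cliques can be dropped, leaving the independent edges supplied by two-author papers. We then control derivatives of order up to $n$.

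Signed compound Poisson measures are a classical approximation tool [2]. Expanding in the noise alone is an idea from low-degree analysis [17, 18]. Here we also bound the remainder of the expansion, so the conclusion holds for all tests.

### 3.1 Tightness of the lower bounds

For a pair $S$, let $G_S$ be its edge indicator and $q_S=\mathbb P_0(G_S=1)$. Put

$$
Z_S=\frac{G_S-q_S}{1-q_S},\qquad Z_U=\prod_{S\subset U,\ |S|=2}Z_S .
$$

We combine signed cliques, which extend the signed triangles of [8], with a scan like that of [13]:

$$
X_j=\max_{I_1,\dots,I_j\subset[n]}\Big|\sum_{x\in I_1\times\dots\times I_j\ \text{(distinct)}}\big(Z_{\{x_1,\dots,x_j\}}-\mathbb E_0Z_{\{x_1,\dots,x_j\}}\big)\Big| .
$$

Let $\bar\kappa_j=\max\{1,\kappa_j\}$ and $\tau_j=n\big(\sqrt{d\bar\kappa_j}+\bar\kappa_j\log n\big)$. The test statistic is

$$
\phi_n=\max_{j:\ \bar\kappa_j\le d}X_j/\tau_j .
$$

It uses the null parameters, but not $K$, $F$ or the community tensors.

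**Theorem 3.2** (Tightness). *Suppose (2.2) holds and $d\ge(\log n)^{6M^2}$. Under $H_0$, $\mathbb E\phi_n\le C$. Under $H_1$, $\phi_n\to\infty$ in probability if $\ell^G/(1+\delta\log n)\to\infty$.*

In particular, Theorems 3.1 and 3.2 match with no logarithmic gap when $\delta=O(1/\log n)$.

### 3.2 Region of Impossibility for strong signals

If $d\le\sqrt n$, every $\kappa_j$ is at most $1$, so $\ell^G=\ell^H$. At higher densities the graph can lose even a signal of constant strength.

**Corollary 3.1.** *Suppose (2.2) holds and exactly one order $m$ has $\mathcal M^{(m)}\neq0$, with $(\mathcal P^{(m)},F)$ fixed. Let $r$ be the least $j$ with $\delta_j>0$, and let $d=n^\alpha$ with $0<\alpha<1$.*

*(a) If $r\le3$, the hypotheses can be separated from $G$ for every $\alpha$.*

*(b) If $r\ge4$, they can be separated from $G$ when $\alpha<\alpha_m$ and are indistinguishable when $\alpha>\alpha_m$, where*

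$$
\alpha_m=1-\frac{m-3}{\binom m2-2}.
$$

For example, $\alpha_4=\alpha_5=3/4$ and $\alpha_6=10/13$. These exceed the reconstruction exponents $3/5$, $2/3$ and $5/7$ of [6]. Throughout part (b), $\ell^H\asymp n^\alpha$, so the full hypergraph is far inside its Region of Possibility.

## 4 Conclusion

Passing to the co-authorship graph divides the information carried by $j$ nodes at a time by $\max\{1,\kappa_j\}$. Pairwise signals are unaffected, while higher-order signals are progressively hidden by accidental cliques.

Our lower bound needs two-author papers, so it does not cover a purely $m$-uniform hypergraph with $m\ge3$. Our test takes exponential time and uses the null parameters. We have not treated severe degree heterogeneity or adaptation to unknown $\theta$.

## References

[1] K. Alaluusua and B. R. Vinay Kumar. Planted clique detection and recovery from the hypergraph adjacency matrix. arXiv:2604.08691, 2026.

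[2] A. D. Barbour and V. Čekanavičius. Total variation asymptotics for sums of independent integer random variables. *Ann. Probab.*, 30, 2002.

[3] S. Bobkov, F. Götze, and H. Sambale. Higher order concentration of measure. *Commun. Contemp. Math.*, 21, 2019.

[4] M. Brennan, G. Bresler, and D. Nagaraj. Phase transitions for detecting latent geometry in random graphs. *Probab. Theory Related Fields*, 178, 2020.

[5] G. Bresler, C. Guo, and Y. Polyanskiy. Thresholds for reconstruction of random hypergraphs from graph projections. *COLT*, 2024.

[6] G. Bresler, C. Guo, Y. Polyanskiy, and A. Yao. Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988, 2025.

[7] H. Broersma and H. Tuinstra. Independence trees and Hamilton cycles. *J. Graph Theory*, 29, 1998.

[8] S. Bubeck, J. Ding, R. Eldan, and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms*, 49, 2016.

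[9] M. Fernandez V, L. Stephan, and Y. Zhu. Achieving the Kesten–Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907, 2026.

[10] J. Gaudio and N. Joshi. Community detection in the hypergraph SBM: exact recovery given the similarity matrix. *COLT*, 2023.

[11] S. Gong, Z. Li, and Q. Xu. Detection and reconstruction of a random hypergraph from noisy graph projection. arXiv:2506.17527, 2025.

[12] P. Ivanisvili, R. van Handel, and A. Volberg. Rademacher type and Enflo type coincide. *Ann. of Math.*, 192, 2020.

[13] J. Jin, Z. T. Ke, and J. Liang. Sharp impossibility results for hypergraph testing. *NeurIPS*, 2021.

[14] J. H. Kim and V. H. Vu. Concentration of multivariate polynomials and its applications. *Combinatorica*, 20, 2000.

[15] A. Morgan and C. Guo. Achievability of heterogeneous hypergraph recovery from its graph projection. arXiv:2603.01268, 2026.

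[16] E. Mossel, A. Sly, and Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957, 2024.

[17] C. Rush, F. Skerman, A. S. Wein, and D. Yang. Is it easier to count communities than find them? *ITCS*, 2023.

[18] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 50, 2022.

[19] A. Skeja, D. Gutiérrez Espinoza, F. Skerman, and A. S. Wein. Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266, 2026.

[20] M. Yuan, R. Liu, Y. Feng, and Z. Shang. Testing community structures for hypergraphs. arXiv:1810.04617, 2018.

---

# Supplement

## A Notation and proof of Theorem 2.1 and Corollary 3.1

Write $b_j=\binom j2$. We have $\kappa_2=1$ and $\kappa_{j+1}/\kappa_j=nq^j$. For $j\ge3$, $\kappa_j\ge1$ holds exactly when $q\ge n^{-2/(j+1)}$.

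Theorem 2.1 is the case $M=3$ of Theorems 3.1 and 3.2, since $d/\kappa_3=n/d$.

In Corollary 3.1, $\delta_j\asymp1$ for $r\le j\le m$, and $\delta_j=0$ otherwise. Also $d/\kappa_j=n^{3-j+(1-\alpha)(b_j-2)}$. This exponent is positive for $j\le3$, and has the sign of $\alpha_j-\alpha$ for $j\ge4$. Since $\alpha_j$ is nondecreasing for $j\ge4$, the corollary follows from the same two theorems.

For the remaining proofs, put

$$
y_i=\pi_i-h,\qquad \bar y=\frac1n\sum_i\theta_iy_i,\qquad\lambda_e=-\log(1-Q_e),\qquad\eta_e=\log\frac{1-Q_e}{1-Q_e^*}.
$$

Then $\mathbb E\|\bar y\|^2\le C/n$. The letter $S$ always denotes a pair, and $\pi_U=(\pi_i)_{i\in U}$.

If $|e|=m\ge3$, then $\eta_e=(Q_e^*-Q_e)(1+O(1/n))$. Tuples with repeated nodes form an $O(1/n)$ fraction of all tuples. Hence, for $2\le|U|=j\le m$,

$$
\sum_{e\supset U,\,|e|=m}\eta_e=qn^{2-j}\theta_U\Big\{\frac{a_m}{(m-j)!}[\mathcal M^{(m)};\pi_U,h+\bar y,\dots,h+\bar y]+O(1/n)\Big\}. \tag{A.1}
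$$

For pairs,

$$
\eta_S=\frac{a_2q\theta_S}{1-Q_S}[\mathcal M^{(2)};\pi_S]+O(q^2\gamma^2). \tag{A.2}
$$

## B Proof of Theorem 3.1

### B.1 Preliminary lemmas

A *shape* on $[j]$, $2\le j\le M$, is either a graph with no isolated node or, for $j\ge3$, the single set $[j]$. We call the latter a *block*.

For a graph shape $H$, let $|H|$ be its number of edges and $p$ its number of components. Let $z$ be the sum over components of $l-2$, where $l$ is the least number of leaves in a spanning tree of the component. For a block, set $(p,z)=(1,0)$.

**Lemma B.1.** *If a graph shape $H$ on $[j]$ has $(p,z)\ne(1,0)$, and $\kappa_j\ge1$, then $q^{2-|H|}n^{3-j}\cdot n^{p-1}d^z\le1$.*

Given shapes $H_1,\dots,H_t$, let $x=(x_1,\dots,x_t)$ be a tuple of injections of their node sets into $[n]$. Let $\Gamma(x)=\bigcup_iH_i(x_i)$, a family of pairs and blocks. Let $n_v$ be the number of $x_i$ whose range contains $v$. For $R\ge1$, set

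$$
\omega(x)=\prod_{v:\,n_v\ge1}R^{n_v-1}n_v!.
$$

**Lemma B.2.** *For all $R,D\ge1$ and every $\Gamma$,*

$$
\sum_{x:\ \Gamma(x)=\Gamma,\ \max_vn_v\le D}\frac1{\omega(x)}\le\prod_{i=1}^tC\,t^{p_i}\Big(\log^{z_i}(eR)+\frac{D^{z_i}}R\Big).
$$

**Lemma B.3.** *Let $\Phi$ be a smooth map from $[0,1]$ to a finite-dimensional normed space. Suppose $\|\Phi^{(t)}(s)\|\le t!\,C_1^tB$ for all $s$ and $1\le t\le n$, where $C_1\ge1$. There is $C_2$, depending only on $C_1$, such that for every integer $1\le k\le n/C_2$,*

$$
\|\Phi(1)-\Phi(0)\|\le\sum_{1\le t\le C_2k}\frac{\|\Phi^{(t)}(0)\|}{t!}+C_2B\,2^{-k}.
$$

### B.2 Proof of Theorem 3.1

Choose $L\to\infty$ so slowly that $\varepsilon:=L^4(q+\ell^G)\to0$. The event $\mathcal E=\{\|\bar y\|\le L/\sqrt n\}$ has probability $1-o(1)$.

Let $J$ be the largest $j\le M$ with $\kappa_j\ge1$, so that $\kappa_j\ge1$ for all $j\le J$. By (2.2) and downward induction in (2.1),

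$$
d\gamma^2\le C\ell^G,\qquad d\,\|\mathcal M^{(m)}\|^2\le C\ell^G\quad\text{for }m=2\text{ and for }m>J. \tag{B.1}
$$

**Step 1: a path between the hypotheses.** For $|e|\le J$, let $\partial e$ be the set of pairs in $e$. For $|e|>J$, let $\partial e=\{e\}$. Let $Y$ be the union of $\partial e$ over the hyperedges present. Since $G$ is a function of $Y$, it suffices to compare the laws of $Y$. Orders with $a_m=0$ are ignored.

Multiply signed measures by convolution under union. Thus the point masses satisfy $\langle A\rangle\langle A'\rangle=\langle A\cup A'\rangle$, and $1=\langle\emptyset\rangle$. The total variation norm $\|\cdot\|$ is submultiplicative.

Since $\exp\{\lambda(\langle A\rangle-1)\}=e^{-\lambda}+(1-e^{-\lambda})\langle A\rangle$, the formula

$$
P_{s,\pi}=\exp\Big\{\sum_e(\lambda_e+s\eta_e)(\langle\partial e\rangle-1)\Big\},\qquad0\le s\le1,
$$

defines probability measures. They join the null law to the alternative law given $\pi$. Put $\Phi(s)=\mathbb E[\mathbf 1_{\mathcal E}P_{s,\pi}]$. We must show that $\|\Phi(1)-\Phi(0)\|\to0$.Let $\nu$ be the product measure that uses only the sets with $|e|=2$ or $|e|>J$, with intensities $\lambda_e/2$. Its inclusion probabilities are $\nu_e\asymp qn^{2-|e|}$. By (B.1), for large $n$ every $P_{s,\pi}$ is $\nu$ times a probability measure. At $s=0$ this second factor does not depend on $\pi$. With $\mathcal L_\pi=\sum_e\eta_e(\langle\partial e\rangle-1)$, it follows that

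$$
\|\Phi^{(t)}(0)\|\le\|\mathbb E[\mathbf 1_{\mathcal E}\mathcal L_\pi^t\nu]\|,\qquad\|\Phi^{(t)}(s)\|\le\sup_{\pi\in\mathcal E}\|\mathcal L_\pi^t\nu\|. \tag{B.2}
$$

Write $\chi_e=\langle\{e\}\rangle-1$ and $\chi^\Gamma=\prod_{e\in\Gamma}\chi_e$. Then $\chi_e^2=-\chi_e$. The measure $\chi^\Gamma\nu$ has density $\prod_{e\in\Gamma}(Y_e/\nu_e-1)$ with respect to $\nu$. These densities are orthogonal, so

$$
\Big\|\sum_\Gamma\beta_\Gamma\chi^\Gamma\nu\Big\|^2\le\sum_\Gamma\beta_\Gamma^2\prod_{e\in\Gamma}\nu_e^{-1}. \tag{B.3}
$$

**Step 2: expanding $\mathcal L_\pi$.** From $\langle\partial e\rangle=\prod_{S\subset e}(1+\chi_S)$ for $|e|\le J$, we get

$$
\mathcal L_\pi=\sum_{2\le|U|\le J}\Big(\sum_{e\supset U,\,|e|\le J}\eta_e\Big)\sum_H\chi^H+\sum_{|e|>J}\eta_e\chi_e,
$$

where $H$ ranges over the graphs on $U$ with no isolated node.

Insert (A.1) and (A.2), and expand $\pi_i=h+y_i$. Consider a term with $r$ factors $y_i$ and $r'$ factors $\bar y$. It vanishes if $r+r'\le1$, by (1.2). Its coefficient is $O(\gamma)$ if $r+r'=2$. For $|U|=j\le J$, the terms from (A.1) with $r'=0$ and $r\ge3$ add up to the corresponding terms of $\mathcal B_j$, apart from the orders $m>J$, which (B.1) controls.

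On $\mathcal E$, therefore, $\mathcal L_\pi$ is a sum of boundedly many *types* of the form

$$
qn^{2-j}\rho\sum_{x:[j]\hookrightarrow[n]}w(x)\,g(x,\pi)\,\chi^{H(x)}. \tag{B.4}
$$

Here $H$ is a graph shape with $j\le J$ or a block with $j>J$. The quantities $0\le\rho\le C$ and $|w|\le1$ are deterministic, and $|g|\le1$. There are three kinds of type.

* *Residual.* These collect the terms with $r\le1$ and the error terms. We have $\rho\le C(\gamma L/\sqrt n+L^2/n)$, so $nd\rho^2\le C\varepsilon$. We assign them $r=0$.
* *Order $r=2$.* We have $\rho\le C(\gamma+L/\sqrt n)$, so $d\rho^2\le C\varepsilon$.
* *Order $r\ge3$.* We have $d\rho^2/\bar\kappa_j\le C\varepsilon$.

In the last two kinds, $g(x,\pi)=\psi(\pi)\prod_{u\in I}y_{x(u)}(k_u)$, where $|I|=r$, the coordinates $k_u$ are fixed, and $|\psi|\le1$.

Set $\Theta=q^{2-|H|}n^{3-j}$ for a graph shape and $\Theta=d$ for a block. Then $\Theta\le d/\bar\kappa_j$, so every type satisfies $\Theta\rho^2\le C\varepsilon$.

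**Step 3: tuples without hubs.** Let $D=C_0\max\{d,\sqrt n\}$, where $C_0$ is chosen in Step 4. A shape with $(p,z)\ne(1,0)$ occurs only if $J\ge4$. In that case $d\ge\sqrt n$ and $D=C_0d$.

Fix $1\le t\le n$ and a sequence of $t$ types. Let $\mathcal S_\pi$ be $\nu$ times the product of their expressions (B.4), with the sum restricted to any deterministic set of tuples satisfying $\max_vn_v\le D$. We claim that, for every function $|\varphi(\pi)|\le\mathbf 1_{\mathcal E}$,

$$
\frac{\|\mathbb E[\varphi\,\mathcal S_\pi]\|}{t!}\le\big(C\varepsilon+C\sqrt{t/n}\big)^{t/2},\qquad\sup_{\pi\in\mathcal E}\frac{\|\mathcal S_\pi\|}{t!}\le C^te^{\sqrt\varepsilon\,n}. \tag{B.5}
$$

Take $1\le R\le n/t$. For the first bound, put $c(x)=\mathbb E[\varphi\prod_ig_i(x_i,\pi)]$. For the second, put $c(x)=\prod_ig_i(x_i,\pi)$.

Apply (B.3). Then apply Cauchy–Schwarz with weight $\omega$ on each set $\{x:\Gamma(x)=\Gamma\}$, followed by Lemma B.2. In either case the squared norm is at most

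$$
\prod_{i=1}^t\Big\{Ct^{p_i}\Big(\log^{z_i}(eR)+\frac{D^{z_i}}R\Big)\Theta_i\rho_i^2\,n^{1-j_i}\Big\}\ \sum_xc(x)^2\omega(x). \tag{B.6}
$$

Let $\xi_v$ be iid, equal to $R$ times a standard exponential with probability $1/R$, and equal to $0$ otherwise. Then $\omega(x)=\mathbb E\prod_{i,u}\xi_{x_i(u)}$. All summands in (B.6) are nonnegative, so we may extend the sum to all maps $x_i$, injective or not. Residual $g_i$ are extended by zero.

Put $\Xi=\sum_v\xi_v$. Since $\mathbb Ee^{\Xi/(2R)}=(1+1/R)^n$, we have $\|\Xi\|_{L^{Mt}}\le C(n+Rt)\le Cn$. Hence the last sum in (B.6) is at most $C^t\prod_in^{j_i}$.

For the first bound we take $R=1$ and improve this estimate. Write $c(x)^2$ using an independent copy $\pi'$ of $\pi$. The sum over $x$ then factorizes, and its $i$-th factor is at most $\Omega^{r_i}\Xi^{j_i-r_i}$ in absolute value, where

$$
\Omega=\max_k\Big|\sum_v\xi_vy_v(k)y_v'(k)\Big|.
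$$

Bernstein's inequality gives $\|\Omega\|_{L^{Mt}}\le C\sqrt{nt}$. By Hölder's inequality, the sum is at most $C^t\prod_in^{j_i}(t/n)^{r_i/2}$.

Now divide (B.6) by $t!^2\ge(t/e)^{2t}$. In the first bound, each type contributes a factor at most

$$
Cn^{p-1}d^z\,\Theta\rho^2\,(t/n)^{r/2-1}.
$$

By Lemma B.1, $n^{p-1}d^z\Theta\le d$ for every shape. The factor is therefore at most $C\varepsilon$ for residual types and for $r=2$. For $r\ge3$, it is at most $C\varepsilon$ if $(p,z)=(1,0)$, and at most $C\sqrt{t/n}$ otherwise, again by Lemma B.1. This proves the first bound.

In the second bound, take $R=n/t$. Each type contributes at most

$$
Ct^{p-1}R\,\big(\log^z(eR)+d^z/R\big)\,\Theta\rho^2.
$$

If $p=1$, this is at most $C\varepsilon R^2+C$, by Lemma B.1. If $p\ge2$, then $t^{p-1}R\le n^{p-1}$ and $\log(eR)\le d$, so it is at most $C$. The second bound follows from $(1+\sqrt\varepsilon\,n/t)^t\le e^{\sqrt\varepsilon n}$.

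**Step 4: hubs.** Expand $\mathcal L_\pi^t$ over types and tuples. For a tuple, let $V=\{v:n_v>D\}$, and let $u$ be the number of injections that meet $V$. Then $|V|\le Mu/D$, and either $u=0$ or $u>D$.

Group the terms by $V$ and by the positions, types and values of these $u$ injections. There are $\binom tu$ choices of positions, and at most $(n+1)^{Mu/D}\le C^u$ choices of $V$. For each of the $u$ positions, the sum of $qn^{2-j}\rho\,\|\chi^{H(x)}\|$ over the types and the injections meeting $V$ is at most $C|V|d$.

The other $t-u$ injections range over a deterministic set without hubs, so (B.5) applies to them. The $u$ factors $g$ are absorbed into $\varphi$.

After division by $t!$, the hubs contribute a factor $(Cud/D)^u/u!$, where this $C$ does not depend on $C_0\ge1$. Choose $C_0$ so that the factor is at most $2^{-u}$. With (B.2), for $1\le t\le n$,

$$
\frac{\|\Phi^{(t)}(0)\|}{t!}\le\sum_{u=0\ \text{or}\ D<u\le t}2^{-u}\big(C\varepsilon+C\sqrt{t/n}\big)^{(t-u)/2},\qquad\frac{\|\Phi^{(t)}(s)\|}{t!}\le C_1^te^{\sqrt\varepsilon n}.
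$$

**Step 5: conclusion.** Apply Lemma B.3 with $k=\lceil\varepsilon^{1/4}n\rceil$. Since $k=o(n)$ and $D\to\infty$, the sum of the derivative terms tends to $0$. Since $1/n\le\varepsilon\to0$, we also have $e^{\sqrt\varepsilon n}2^{-k}\to0$. This proves the theorem. ∎

### B.3 Proof of Lemma B.1

Let $\operatorname{miss}(H)=b_j-|H|$. Suppose first that $H$ is connected with $l=z+2\ge3$. We use the exchange argument for spanning trees with few leaves [7].

Take a spanning tree with $l$ leaves. No two leaves are adjacent in $H$. Otherwise, we could add their edge and delete an edge of the resulting cycle at a branching node, which would reduce the number of leaves.

Fix leaves $u\ne v$. For each neighbor $w$ of $u$ in $H$, let $w^-$ precede $w$ on the tree path from $u$. If $w^-\ne u$, replace the tree edge $w^-w$ by $uw$. Minimality forces $w^-$ to become a leaf. Hence $w^-$ had tree degree two, and it is not adjacent to $v$.

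Thus the nodes $w^-$ are distinct. They and the other $l-2$ leaves are all non-neighbors of $v$, so $\deg u+\deg v\le j-l+1$. Averaging over pairs of leaves and using $l\le j-1$ gives

$$
2\operatorname{miss}(H)\ge l(l-1)+2l(j-l)-l(j-l+1)=l(j-2)\ge(z+1)(j-1).
$$

Next suppose $p\ge2$, with component sizes $j_i\ge z_i+2$. Counting missing pairs within and between components gives

$$
2\operatorname{miss}(H)\ge\sum_iz_i(j_i-1)+\sum_i(z_i+2)(j-j_i)=z(j-1)+2(p-1)j.
$$

In both cases,

$$
2\operatorname{miss}(H)\ge(z+1)(j-1)+(p-1)(j+1),\qquad p+z\le j-2.
$$

The expression in the lemma is a monomial in $q\in[n^{-2/(j+1)},1]$. The first inequality bounds it by $1$ at the left endpoint, and the second does so at the right endpoint. ∎

### B.4 Proof of Lemma B.2

Assume the sum is nonempty. Let $\Delta_v$ be the number of pairs in $\Gamma$ that contain $v$. Then $|\Gamma|\le M^2t$ and $\Delta_v\le Mn_v\le MD$.

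Put $f(v)=1/\max\{1,\Delta_v\}$ if $\Delta_v\le\log(eR)$, and $f(v)=1/(R\Delta_v)$ otherwise. We have $n_v!\ge(n_v/e)^{n_v}$, and $R^{1/n_v}\le e^M$ in the second case. Hence

$$
\omega(x)^{-1}\le C^t\prod_{i,u}f(x_i(u)).
$$

Keep only the constraints $H_i(x_i)\subset\Gamma$, so that the sum factorizes over $i$. A block contributes at most $Ct$.

For a graph shape, take a spanning forest with the fewest leaves in each component. Its degrees satisfy $\sum_u(\deg u-2)_+=z$. Summing out leaves one at a time gives

$$
\sum_x\prod_u\Delta_{x(u)}^{1-\deg u}\le(2|\Gamma|)^p,
$$

where $x$ ranges over the homomorphisms of the forest into the pairs of $\Gamma$. Finally, $\prod_uf(x(u))\Delta_{x(u)}^{\deg u-1}$ is at most $\log^z(eR)$ if all $\Delta_{x(u)}\le\log(eR)$, and at most $(MD)^z/R$ otherwise. ∎

### B.5 Proof of Lemma B.3

We continue $\Phi$ in $a=\lceil16C_1^2\rceil$ short steps. Put $k_i=2^{i-1}k$ and

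$$
\Pi_0=1,\qquad\Pi_i(\zeta)=\Pi_{i-1}(\zeta)\sum_{l<k_i}\frac{(\zeta/a)^l}{l!},\qquad1\le i\le a.
$$

Each $\Pi_i$ has constant term $1$, and its coefficient of $\zeta^l$ lies in $[0,1/l!]$. Also $\deg\Pi_{i-1}<k_i$.

Let $v_i=(\Pi_i(d/ds)\Phi)(1-i/a)$. Then $v_{i-1}-v_i$ is a Taylor remainder of order $k_i$, so

$$
\|v_{i-1}-v_i\|\le Ba^{-k_i}\sum_{l<k_i}\binom{l+k_i}lC_1^{l+k_i}\le Bk_i4^{-k_i}\le B2^{-k}.
$$

We have $v_0=\Phi(1)$ and $\|v_a-\Phi(0)\|\le\sum_{1\le t\le2^ak}\|\Phi^{(t)}(0)\|/t!$. Take $C_2=2^a$. ∎

## C Proof of Theorem 3.2

### C.1 Preliminary lemmas

Let $A_e$ be the hyperedge indicators. For a function $W$ of them, let $D_eW$ be its value at $A_e=1$ minus its value at $A_e=0$.

**Lemma C.1.** *Under $H_0$, any family of at most $e^{Cn}$ functions $W$ satisfies*

$$
\mathbb E\max_W|W-\mathbb EW|\le C\sqrt n\ \mathbb E\max_W\Big(\sum_eQ_e(D_eW)^2\Big)^{1/2}+Cn\log n\ \mathbb E\max_{W,e}|D_eW|.
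$$

Fix $j\ge3$ with $\kappa:=\bar\kappa_j\le d$. Put $\bar q=\max\{q,n^{-2/(j+1)}\}$ and $\tilde\kappa_r=n^{r-2}\bar q^{\,b_r-1}$. Then $\tilde\kappa_j=\kappa$, and

$$
\tilde\kappa_r\ge1,\qquad qn^{2-r}\le\bar q^{\,b_r}\qquad(2\le r\le j). \tag{C.1}
$$

Below, $U$ ranges over $j$-sets, and $R$ denotes a set with $2\le|R|\le j$. For weights $|f_U|\le j!$, define

$$
T_{R,e}=\sum_{U:\,U\cap e=R}f_U\prod_{S\subset U,\,S\not\subset R}Z_S,\qquad 
Y_R=\sum_{U\supset R}\ \prod_{S\subset U,\,S\not\subset R}\Big(\bar q+\sum_{e\supset S}A_e\Big).
$$

**Lemma C.2.** *Suppose the hyperedges are independent with probabilities at most $Cqn^{2-|e|}$, and $|\mathbb EZ_S|\le C\sqrt{q/n}$ for all $S$. Then*

*(a) $\mathbb ET_{R,e}^2\le C\kappa$;*

*(b) $\sum_U|\mathbb EZ_U-\mathbb P(U\text{ lies in a hyperedge})|\le Cn\sqrt{d\kappa}$.*

**Lemma C.3.** *Let $\beta_r=\max_{|R|\ge r}Y_R$ and $\kappa'=\min\{\kappa,d^{1/3}\}$. Under $H_0$,*

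$$
\|\beta_2\|_{L^2}\le C\big(\kappa+\sqrt{\kappa\kappa'}\log^{b_j}n\big),\qquad\|\beta_3\|_{L^2}\le C\kappa'\log^{b_j}n.
$$

### C.2 Proof of Theorem 3.2

Each sum in the scan has the form $W-\mathbb E_0W$, where $W=\sum_Uf_UZ_U$ and $|f_U|\le j!$. There are at most $2^{jn}$ such sums. Note that $|Z_S|\le1$ for large $n$, and that $\sum_eQ_e\le Cnd$.

**The null.** For $j=2$, we have $|D_eW|\le C$, and Lemma C.1 gives $\mathbb EX_2\le C\tau_2$.

For $j\ge3$, we use Lemma C.1 twice, as in second-order concentration [3]. We have

$$
|D_eW|\le2\sum_{R\subset e}|T_{R,e}|\le C\beta_2. \tag{C.2}
$$

Let $V=\sum_e\sum_{R\subset e}Q_eT_{R,e}^2$. For any possible hyperedge $g$,

$$
|D_gT_{R,e}|\le h_{eg}:=C\sum_U\ \prod_{S\subset U,\ S\not\subset e,\ S\not\subset g}|Z_S|,
$$

where the sum requires $|U\cap e|\ge2$, $|U\cap g|\ge2$ and $|U\cap(e\cup g)|\ge3$. The array $h_{eg}$ is symmetric and bounded by $C\beta_3$.

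Group the $g$ by $R'=U\cap g$, and use $\sum_{g\supset R'}Q_g\le C\bar q^{\,b_{|R'|}}$. This gives $\sum_gQ_gh_{eg}\le C\beta_2$. Since $|D_gV|\le\sum_{e,R}Q_eh_{eg}(2|T_{R,e}|+h_{eg})$, Cauchy–Schwarz yields

$$
|D_gV|\le C\beta_2^2,\qquad\sum_gQ_g(D_gV)^2\le C\beta_2^2V+Cnd\,\beta_2^2\beta_3^2.
$$

Let $v$ be the expected maximum of $V$ over the scan. Lemmas C.1 and C.2(a) give

$$
v\le Cnd\kappa+C\sqrt{nv}\,\|\beta_2\|_{L^2}+Cn\sqrt d\,\|\beta_2\|_{L^2}\|\beta_3\|_{L^2}+Cn\log n\,\|\beta_2\|_{L^2}^2.
$$

By Lemma C.3 and $d\ge(\log n)^{6M^2}$, it follows that $v\le Cn(d\kappa+\kappa^2\log n)$. Lemma C.1 and (C.2) now give

$$
\mathbb EX_j\le C\sqrt{nv}+Cn\log n\,\|\beta_2\|_{L^2}\le C\tau_j.
$$

**The alternative.** Passing to subsequences, we may assume that $d\delta_2^2$ tends to infinity or stays bounded, and that the maximizer in $\ell^G$ is fixed. In the first case take $j=2$. In the second take the maximizer, which has $j\ge3$ and $\bar\kappa_j\le d$. In both cases $nd\delta_j/\tau_j\to\infty$.

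With probability $1-o(1)$, we have $\|\bar y\|\le d^{-1/2}$, and $\Sigma=n^{-1}\sum_i\theta_i\pi_i\pi_i'$ has smallest eigenvalue at least $1/C$. Condition on such a $\pi$.

Let $\Delta_U$ be the change, from the null to this alternative, in the probability that $U$ lies in a hyperedge. Then $\Delta_U=(1+O(q))\sum_{e\supset U}\eta_e$. By (A.1) and (A.2), uniformly in $U$,

$$
\Delta_U=qn^{2-j}\theta_U\big([\mathcal B_j;\pi_U]+o(\delta_j)\big).
$$

If $j=2$, then $\mathbb EZ_U=\Delta_U/(1-q_U)$. If $j\ge3$, the same expansions and $d\delta_2^2\le C$ give $|\mathbb EZ_S|\le C\sqrt{q/n}$. Lemma C.2(b), applied under both hypotheses, then gives

$$
\sum_U|\mathbb EZ_U-\mathbb E_0Z_U-\Delta_U|\le C\tau_j.
$$

By multilinearity, $X_j$ is unchanged if the indicators of $I_1,\dots,I_j$ are allowed to range over $[0,1]^n$. Choose the vectors $(\pi_i(k_l))_{i\le n}$ for $1\le l\le j$. The corresponding $W$ satisfies

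$$
\mathbb EW-\mathbb E_0W=nd\,\big([\mathcal B_j;\Sigma_{\cdot k_1},\dots,\Sigma_{\cdot k_j}]+o(\delta_j)\big).
$$

For a suitable choice of $k_1,\dots,k_j$, this is at least $nd\delta_j/C$ in absolute value.

The Efron–Stein inequality, (C.2) and Lemma C.2(a) give $\operatorname{Var}W\le Cnd\bar\kappa_j\le\tau_j^2$. For $j=2$, use $|D_eW|\le C$ instead. Chebyshev's inequality shows that $X_j/\tau_j\to\infty$ in probability. ∎

### C.3 Proof of Lemma C.1

We adapt the semigroup argument of [12]. Let $\zeta_e$ be iid Bernoulli$(u)$, and obtain $A^u$ from $A$ by resampling the coordinates with $\zeta_e=1$. Since $D_eW$ does not depend on coordinate $e$,

$$
-\frac d{du}\mathbb E[W(A^u)\mid A]=\frac1u\,\mathbb E\Big[\sum_e\zeta_e(A_e-Q_e)D_eW(A^u)\ \Big|\ A\Big].
$$

The variables $\zeta_e(A_e-Q_e)$ are independent and centered. They are also independent of $A^u$, which has the law of $A$.

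Given $A^u$, let $v=\max_W\sum_eQ_e(D_eW)^2$ and $b=\max_{W,e}|D_eW|$. By Bernstein's inequality, the expected maximum over $W$ of the absolute value of the inner sum is at most $C(\sqrt{nuv}+nb)$. It is also at most $Cun^2b$, by the triangle inequality. Integrate, using the first bound for $u\ge1/n$ and the second for $u<1/n$. ∎

### C.4 Proof of Lemma C.2

**Cumulants.** Fix a set of at most $2j$ nodes. For each subset $V$ with $|V|\ge2$, let $B_V$ indicate that some hyperedge meets the fixed set exactly in $V$. The $B_V$ are independent, with means at most $Cqn^{2-|V|}$, and $G_S=1-\prod_{V\supset S}(1-B_V)$.

Expand a joint cumulant of two or more of the $Z_S$ into cumulants of monomials in the $B_V$. Such a term vanishes unless its sets $V$ can be ordered so that each one after the first shares two nodes with an earlier one. A nonzero term is at most $C\prod_V\mathbb EB_V$. If the pairs $S$ span $k$ nodes, the ordering gives $\sum_V(|V|-2)\ge k-2$. Hence

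$$
|\text{joint cumulant}|\le Cqn^{2-k}. \tag{C.3}
$$

**Part (a).** Let $r=|R|$. Consider $U,U'\supset R$ with $|U\setminus U'|=u\le j-2$. There are at most $Cn^{j-r+u}$ such pairs. Expand the corresponding moment into cumulants, over partitions of its $2(b_j-b_r)$ factors.

A part with $s$ factors contributes at most $C\bar q^{\,s/2}$ times the following gain.

* Suppose the part has factors from both $U$ and $U'$, spanning $k'$ and $k''$ nodes respectively, and touches $u'$ nodes of $U\triangle U'$. It spans at least $(k'+k''+u')/2$ nodes. By (C.1) and (C.3), the gain is $n^{-u'/2}$.
* Suppose the part has factors from one side only and spans $k$ nodes. The gain is $n^{-\max\{k/4,\,(k-2)/2\}}$. For $k=2$ this is the assumption on $\mathbb EZ_S$. For $k=3$ it follows from (C.3) and $\bar q\ge n^{-1/2}$. For $k\ge4$ it follows from (C.1) and (C.3).

If some node of $U\setminus U'$ lies in exactly one part, and that part is one-sided, then the part spans $U$. Its gain is then at most $n^{-u/2}$. Otherwise each node of $U\setminus U'$ collects a gain of $n^{-1/2}$. The same holds for $U'$.

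The moment is therefore at most $C\bar q^{\,b_j-b_r}n^{-u}$. Summing gives $\mathbb ET_{R,e}^2\le C\tilde\kappa_j/\tilde\kappa_r\le C\kappa$.

**Part (b).** If $U$ lies in a hyperedge, then $Z_U=1$. It therefore suffices to bound $\mathbb EZ_U$ after deleting all hyperedges that contain $U$. The deletion changes each $\mathbb EZ_S$ by $O(q/n)$. Expand into cumulants again.

* A partition in which every node lies in at least two parts contributes at most $C\bar q^{\,b_j/2}n^{-j/2}$.
* Any other partition with several parts has a part spanning $U$. It contributes at most $Cqn^{2-j}\sqrt{q/n}$.
* The partition with one part contributes at most $Cqn^{1-j}$. To see this, take $U$ as the fixed set above and suppose $\sum_V(|V|-2)=j-2$. The last set $V$ of size at least three then has a node that is covered only together with nodes of $V$. All pairs in $U$ are covered, so $V=U$, which was deleted.

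After multiplication by $n^j$, each of the three bounds is at most $Cn\sqrt{d\kappa}$. ∎

### C.5 Proof of Lemma C.3

We use the inequality of Kim and Vu [14]. Let $Y$ be a multilinear polynomial of degree at most $b$, with nonnegative coefficients, in $N$ independent indicators. Let $E'$ be the largest expectation of a partial derivative of positive order, and let $E=\max\{\mathbb EY,E'\}$. Then, for $\lambda>1$,

$$
\mathbb P\big(|Y-\mathbb EY|>C_b\sqrt{EE'}\,\lambda^b\big)\le C_bN^{b-1}e^{-\lambda}.
$$

Expand $Y_R$ using $A_e^2=A_e$, and group the pairs by the hyperedge chosen for them. By (C.1), a group of $s$ pairs contributes at most $C\bar q^{\,s}$ in expectation. Hence $\mathbb EY_R\le C\kappa/\tilde\kappa_{|R|}$.

Differentiating with respect to some hyperedges fixes at least one further node of $U$, in boundedly many ways. The same calculation then gives $E'\le C\max_{3\le r\le j}\kappa/\tilde\kappa_r$.

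We show that this maximum is at most $\kappa'$. It is at most $\kappa$ by (C.1), which settles the case $\kappa=1$. Otherwise $\bar q=q$. Since $\kappa_r$ is log-concave in $r$, the maximum equals $\max\{1,\kappa_j/\kappa_3\}$.

* If $q\ge n^{-1/4}$, then $\kappa_j/\kappa_3\le d/(nq^2)=1/q\le d^{1/3}$.
* If $q\le n^{-1/4}$, then $\kappa_j/\kappa_3\le\max\{1,nq^3\}\le d^{1/3}$.

Apply the Kim–Vu inequality with $\lambda$ a large multiple of $\log n$, and take a union bound over $R$. Since $Y_R\le n^C$ always, the stated $L^2$ bounds follow. ∎
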